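# Optimal Top-K Bounds from Lower-Left Partial AUC

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial AUC metrics are used in recommendation as proxies for Top-K metrics. Shi et al. justified Lower-Left Partial AUC (LLPAUC) by bounding Recall@K and Precision@K in terms of one particular window of the ROC curve. Their bounds can leave the number of hits undetermined over an interval of length about 0.414K. We determine how far this gap can be reduced. We give the exact range of both metrics for every window and every user, and show that the best window has gap $K/(1+\sqrt{1+2\sqrt2})+O(1)\approx0.338K$. Clipping a corner of the original window gives gap $\lfloor K/3\rfloor$, which is exactly optimal among top-weighted pairwise metrics. Signed combinations of windows pass this barrier: $m$ LLPAUC values determine Precision@K, Recall@K and NDCG@K to within $O(1/m)$. No function of $m$ fixed windows achieves a better order uniformly in $K$.

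## 1 Introduction

A recommender is judged by its first $K$ items, but it is usually trained on a more convenient metric. The proxy is useful to the extent that its value constrains the number $H$ of positive items among the first $K$.

Shi et al. [1] proposed LLPAUC for this role. Suppose a user has $n^+>K$ positive and $n^->K$ negative items, and put $U=n^+n^-\,\mathrm{LLPAUC}(K/n^+,K/n^-)$. Their main theorem is

$$\big\lfloor K-\sqrt{K^2-U}\big\rfloor\le H\le\big\lceil\sqrt U\big\rceil. \tag{1}$$

This improves the bound for One-way Partial AUC (OPAUC) in [2], and we know of no sharper two-sided bound in terms of LLPAUC. However, at $U=K^2/2$ it allows any Precision@K between about 0.29 and 0.71. It also covers only one window, excludes users with few positives, and does not treat NDCG@K.

We call the worst-case length of the interval for $H$ the *gap*. For $n^\pm\ge K$, the table below gives the gaps we establish, up to $O(1)$ hits.

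| Metric | One user | Mean over users |
|---|---|---|
| The window of [1] | $0.4142\ldots K$ | $0.4142\ldots K$ |
| Best single window | $0.3382\ldots K$ | $9K/25$ |
| Best top-weighted pairwise metric | $K/3$ | $K/3$ |
| Best use of $m$ windows | $\Theta(K/m)$ | $\Theta(K/m)$ |

Our contributions are the following.

- We characterize all attainable pairs of hit count and LLPAUC, without the hypothesis $n^\pm>K$, and find the optimal windows (Theorems 1 and 2).
- We find the exact optimal gap among top-weighted pairwise metrics for all $n^+$, $n^-$ and $K$ (Theorem 3).
- We construct combinations of windows whose error tends to zero at the optimal rate, for NDCG@K as well as Precision@K and Recall@K (Theorems 4 and 5).

## 2 Related Work

We review Top-K objectives first and partial AUC second.

### 2.1 Top-K Metrics and Their Proxies

Surrogate losses have been designed directly for Precision@K [3, 4] and NDCG@K [5]. Their guarantees bound a Top-K loss from one side. Pu et al. [6] study regret transfer between accuracy, AUC and NDCG. Our question is which Top-K values are compatible with given partial AUC values.

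Zhang et al. [4] show by example and by experiment that LLPAUC and Precision@K can order two rankings differently. Theorems 2 and 3 determine how large this disagreement can be after the metric has been tuned optimally.

### 2.2 Partial AUC and Its Top-K Bounds

The closest results are [1, Theorem 1] and [2, Theorem 3]. We take from these papers the idea of fixing the hit count and identifying the two extreme rankings. For $n^\pm\ge K$, the window in (1) is also that of the pAp@k metric [7]. Partial AUC over an interval of false positive rates [8] is a difference of two LLPAUC values, so the lower bound in Theorem 4 applies to it.

A fixed list length corresponds to a line of negative slope in ROC space. This picture underlies the local ranking criteria of Clémençon and Vayatis [9] and the rate-weighted AUC of Millard et al. [10]. Our clipped metric also cuts ROC space along such a line. What we add is the position of the cut and its optimality.

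## 3 Preliminary

This section fixes notation and defines the gap.

### 3.1 Task Formulation

A user has $n^+\ge1$ positive and $n^-\ge1$ negative items, and $1\le K\le n^++n^-$. A model $f$ orders the items. Any ties are broken in the same way for all metrics, so a ranking is a word in $+$ and $-$.

Let $H_k$ count the positives among the first $k$ items, and write $H=H_K$. Then Precision@K $=H/K$ and Recall@K $=H/n^+$. The possible values of $H$ are the integers from

$$h_0=(K-n^-)_+\quad\text{to}\quad h_1=\min(K,n^+),$$

where $x_+=\max(x,0)$. Put $R=h_1-h_0$. With $D_k=1/\log_2(k+1)$,

$$\text{NDCG@K}=\frac1Z\sum_{k=1}^KD_k(H_k-H_{k-1}),\qquad Z=\sum_{k=1}^{h_1}D_k.$$

### 3.2 Partial AUC and Its Gap

Let $G=\{1,\dots,n^+\}\times\{1,\dots,n^-\}$. Set $X_{ij}=1$ if the $i$-th highest positive precedes the $j$-th highest negative, and $X_{ij}=0$ otherwise. For a *window* $(a,b)\in G$, define

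$$U_{a,b}=\sum_{i\le a,\;j\le b}X_{ij}=n^+n^-\,\mathrm{LLPAUC}(a/n^+,b/n^-).$$

We set $U_{a,b}=0$ when $ab=0$.

More generally, let $S_w=\sum w_{ij}X_{ij}$, and write $w(E)$ for the total weight of $E\subseteq G$. We call $S_w$ *top-weighted* if $w$ is nonnegative and nonincreasing in each index. This class contains AUC, OPAUC, pAp@k, every LLPAUC, and all their nonnegative combinations.

The *gap* of a metric $S$ is

$$\Delta(S)=\max\{H(f')-H(f):S(f')\le S(f)\}.$$

It equals the least worst-case width of any bounds $g_-(S)\le H\le g_+(S)$ with $g_\pm$ nondecreasing. Indeed, a pair in the definition forces width at least $H(f')-H(f)$ at $S(f)$. Conversely, $g_+(s)=\max\{H:S\le s\}$ and $g_-(s)=\min\{H:S\ge s\}$ give width at most $\Delta(S)$.

Reported metrics are averages over users. The *mean gap* $\bar\Delta(S)$ is the corresponding supremum when $H$ and $S$ are averaged over any finite set of users with the given $n^\pm$. Clearly $\Delta\le\bar\Delta$.

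## 4 When LLPAUC Bounds Are Optimal

This section treats single windows and then all top-weighted metrics. The optimal top-weighted metric turns out to be the following one.

• **Clipped LLPAUC Definition.** With $h,h'$ ranging over integers, let

$$q=\max\{h'-h:\ h_0\le h\le h'\le h_1,\ (h'-h)^2\le h(K-h')\}.$$

The *clipped LLPAUC* $C$ is the sum of $X_{ij}$ over the cells of $G$ with $i,j\le K$ and $i+j\le K+q+1$.

### 4.1 Theoretical Analysis of One Window

For a window $(a,b)$, put

$$L(h)=\min(a,h)\,(b-K+h)_+,\qquad M(h)=ab-(a-h)_+\min(b,K-h),$$

$$\Phi_{a,b}(v)=\max\Big\{K-b+\frac va,\ \frac{K-b+\sqrt{(K-b)^2+4v}}2\Big\}.$$

**Theorem 1.** *Let $n^+,n^-,K$ and the window be arbitrary, and let $h,v$ be integers. A ranking with $H=h$ and $U_{a,b}=v$ exists if and only if $h_0\le h\le h_1$ and $L(h)\le v\le M(h)$. Hence, given $U_{a,b}=v$, the possible hit counts are exactly the integers satisfying*

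$$\max\{h_0,\ K-\Phi_{b,a}(ab-v)\}\le H\le\min\{h_1,\ \Phi_{a,b}(v)\}. \tag{2}$$

Dividing by $n^+$ or $K$ gives the exact range of Recall@K or Precision@K. For $a=b=K$, (2) becomes $\lceil K-\sqrt{K^2-v}\rceil\le H\le\lfloor\sqrt v\rfloor$, which is (1) with both roundings moved inward. Any further gain requires a different window. Let

$$\theta=\frac{1+\sqrt{1+2\sqrt2}}4=0.7391\ldots,\qquad\rho=\frac1{4\theta}=0.3382\ldots$$

**Theorem 2.** *Let $n^\pm\ge K$.*

1. $(\sqrt2-1)K-2<\Delta(U_{K,K})\le\bar\Delta(U_{K,K})\le(\sqrt2-1)K$.
2. *Every window has $\Delta(U_{a,b})>\rho K-2$. The window $a=b=\lceil\theta K\rceil$ has $\Delta(U_{a,b})\le\rho K+1$.*
3. *Every window has $\bar\Delta(U_{a,b})>9K/25-2$. The window $a=b=\lceil4K/5\rceil$ has $\bar\Delta(U_{a,b})\le9K/25+1$.*

### 4.2 Theoretical Analysis of Top-Weighted Metrics

**Theorem 3.** *Let $n^+,n^-,K$ be arbitrary.*

1. *There are rankings $f,f'$ with $H(f')-H(f)=q$ such that $S_w(f')\le S_w(f)$ for all top-weighted metrics simultaneously.*
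2. *$\Delta(C)=q$. Thus $C$ has the smallest gap of any top-weighted metric.*
3. *If $n^\pm\ge K$, then $q=\lfloor K/3\rfloor$ and $\bar\Delta(C)\le K/3$.*

Appendices A–C contain the proofs. We draw three conclusions.

- The window of [1] is not optimal in the worst case. The best window keeps about $0.74K$ items of each class, or $0.8K$ for averages over users.
- A smaller window is not better on every ranking. For $c<K$, the maximum of $U_{c,c}$ certifies only $H\ge c$.
- When $n^\pm\ge K$, no tuning or nonnegative mixing of windows brings the gap below $\lfloor K/3\rfloor$.

The upper bounds on $\bar\Delta$ use only inequalities that do not involve $n^\pm$. They therefore remain valid when the counts $U_{a,b}$ or $C$ are averaged over users with different $n^\pm\ge K$.

## 5 Method

We now pass the barrier of Theorem 3 by subtracting windows from one another.

### 5.1 Staircase LLPAUC

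Assume $R\ge1$, since otherwise $H$ is constant, and fix an integer $1\le r\le R$.

• ***Step 1: splitting the range of hit counts.*** Choose integers $h_0=t_0<\dots<t_r=h_1$ with $\delta_s=t_s-t_{s-1}\le\lceil R/r\rceil$.

• ***Step 2: isolating one square per piece.*** Let $Q_s=(t_{s-1},t_s]\times(K-t_s,K-t_{s-1}]\subseteq G$. The number of correctly ordered pairs in $Q_s$ is

$$V_s=U_{t_s,K-t_{s-1}}-U_{t_s,K-t_s}-U_{t_{s-1},K-t_{s-1}}+U_{t_{s-1},K-t_s}. \tag{3}$$

• ***Step 3: normalizing and adding.*** The *staircase LLPAUC* is

$$T_r=h_0+\sum_{s=1}^r\frac{V_s}{\delta_s}.$$

**Theorem 4.** (Proof in Appendix D.)

1. *$T_r$ is an affine function of at most $3r+1$ LLPAUC values, and every ranking satisfies*
$$|H-T_r|\le\tfrac14\lceil R/r\rceil.$$
*In particular, $T_r/K$ and $T_r/n^+$ are within $1/(2r)$ of Precision@K and Recall@K respectively. Moreover, $T_R=H$.*
2. *For any $m$ windows, there are two rankings that agree on all $m$ LLPAUC values and whose hit counts differ by more than $(\sqrt2-1)R/(2m+1)-2$.*

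For example, let $K=2k$ and $n^\pm\ge K$. Three windows give

$$\Big|\text{Precision@K}-\frac{2\,(U_{k,K}+U_{K,k}-2U_{k,k})}{K^2}\Big|\le\frac18,$$

so the gap is already at most $K/4$. The error bounds in part 1 are additive. They therefore hold for averages over arbitrary users, including users with fewer than $K$ positives.

### 5.2 Extension to NDCG@K

NDCG@K depends on all of $H_1,\dots,H_K$. Nevertheless, the same rate is attainable with a number of windows independent of $K$.

**Theorem 5.** (Proof in Appendix E.) *There is an absolute constant $c_0$ such that the following hold for $n^\pm\ge K$ and $m\ge1$.*

1. *Some linear combination of at most $m$ LLPAUC values is within $c_0/m$ of NDCG@K on every ranking.*
2. *If $K\ge150m$, then for any $m$ windows there are two rankings that agree on all $m$ values and differ in NDCG@K by at least $1/(200m)$.*

## 6 Numerical Comparison

The table gives worst-case widths, in hits, for $n^\pm>K$. Its entries are evaluations of the bounds and involve no trained models.

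| | $K=10$ | $K=20$ | $K=50$ | $K=100$ |
|---|---|---|---|---|
| Bound (1), from [1] | 6 | 10 | 22 | 43 |
| Same window, Theorem 1 | 4 | 8 | 20 | 41 |
| Window $a=b=\lceil\theta K\rceil$ | 3 | 6 | 16 | 33 |
| Top-weighted optimum | 3 | 6 | 16 | 33 |
| $T_2$, at most | 2 | 5 | 12 | 25 |
| $T_5$, at most | 1 | 2 | 5 | 10 |

The third row follows from inequality (7) below, with $c=8,15,37,74$, together with Theorem 3. At these four cutoffs, resizing the window already attains the exact optimum among all top-weighted metrics.

## 7 Conclusion and Future Work

We reduced the gap in the LLPAUC bound from about $0.414K$ to $0.338K$ with one window, to $\lfloor K/3\rfloor$ with a clipped window, and to $O(K/m)$ with $m$ windows. The first result is optimal up to an additive constant, the second exactly, and the third in order.

Three questions remain. First, the constants in Theorems 4 and 5 are not sharp, and our $c_0$ is large. Second, Theorems 2 and 5 still assume $n^\pm\ge K$. Third, we have not tested whether these metrics improve training.

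## Appendix A. Proof of Theorem 1

We begin with a weighted form of the extremal argument in [1, 2]. For $h_0\le h\le h_1$, define subsets of $G$ by

$$P_h=\{i\le h,\ j>K-h\},\qquad N_h=\{i>h,\ j\le K-h\}.$$

**Lemma 1.** *If $H=h$, then $X=1$ on $P_h$ and $X=0$ on $N_h$. For $w\ge0$, the minimum and maximum of $S_w$ subject to $H=h$ are*

$$L_w(h)=w(P_h),\qquad M_w(h)=w(G)-w(N_h).$$

*Both are nondecreasing in $h$ and are attained by rankings independent of $w$. For $h\le h'$,*

$$L_w(h')-M_w(h)=w(Q)-w(A)-w(B), \tag{4}$$

*where $Q=(h,h']\times(K-h',K-h]$, $A=\{i\le h,\ j\le K-h'\}$ and $B=\{i>h',\ j>K-h\}$.*

*Proof.* The first $K$ items are the top $h$ positives and the top $K-h$ negatives, which gives the first claim. Consider the words

$$-^{K-h}\,+^{h}\ \big|\ -\cdots-\ +\cdots+\qquad\text{and}\qquad+^{h}\,-^{K-h}\ \big|\ +\cdots+\ -\cdots-. \tag{5}$$

The first has $X=1$ exactly on $P_h$, and the second has $X=0$ exactly on $N_h$. So they attain the two extremes. As $h$ increases, $P_h$ grows and $N_h$ shrinks. Finally, $P_{h'}\cap N_h=Q$, and the complement of $P_{h'}\cup N_h$ is the disjoint union of $A$ and $B$. Inclusion–exclusion gives (4). ∎

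*Proof of Theorem 1.* For the indicator weight of the window, counting cells gives $L_w=L$ and $M_w=M$. This proves necessity.

For sufficiency, transform the first word in (5) into the second by adjacent swaps $-+\to+-$ that never cross the bar. Each swap preserves $H$ and raises $U_{a,b}$ by 0 or 1. Hence every integer in $[L(h),M(h)]$ occurs.

To obtain (2), let $e=K-b$. For $h,v\ge0$, we have $L(h)\le v$ if and only if $a(h-e)\le v$ or $h(h-e)\le v$. This is equivalent to $h\le\Phi_{a,b}(v)$. The condition $v\le M(h)$ has the same form, with $a,b$ exchanged and $(h,v)$ replaced by $(K-h,ab-v)$. ∎

## Appendix B. Proof of Theorem 2

We use the identity

$$\sqrt{2\theta^2+(1-\theta)^2}-\theta=\frac1{4\theta}=\rho.$$

After moving $\theta$ to the right and squaring, it reduces to $4\theta(2\theta-1)=\sqrt2$, which holds by the definition of $\theta$.

**Step 1: Upper bounds for one user.** Let $a=b=c\le K$, $e=K-c$, and $\ell(x)=\min(c,x)(x-e)_+$. Then $L(h)=\ell(h)$ and $M(h)=c^2-\ell(K-h)$.

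Suppose $U_{c,c}(f')\le U_{c,c}(f)$. Put $x=H(f')$, $y=K-H(f)$ and $d=x+y-K$. Then

$$\ell(x)+\ell(y)\le c^2. \tag{6}$$

By symmetry assume $x\le y$. There are three cases.

- If $y\le c$, then $x(x-e)+y(y-e)\le c^2$. By convexity, $z=(x+y)/2$ satisfies $2z(z-e)\le c^2$. Hence $d\le\sqrt{2c^2+e^2}-c$.
- If $x\le c<y$, then $x(x-e)\le c^2-c(y-e)=c(K-y)$. Hence $d\le x-x(x-e)/c=x(K-x)/c\le K^2/(4c)$.
- If $c<x$, then $c(x+y-2e)\le c^2$. Hence $d\le K-c\le K^2/(4c)$.

Therefore

$$\Delta(U_{c,c})\le\max\Big\{\frac{K^2}{4c},\ \sqrt{2c^2+(K-c)^2}-c\Big\}. \tag{7}$$

Both terms equal $\rho K$ at $c=\theta K$. The first decreases in $c$, and the second has derivative at most $\sqrt3-1$. Taking $c=\lceil\theta K\rceil$ gives the upper bound in part 2.

**Step 2: Upper bounds for the mean gap.** Now (6) holds on average over users. Write $\bar d$ for the mean of $d$. For $c=K$ we have $\ell(x)=x^2$, and Jensen's inequality gives $K+\bar d\le\sqrt2K$. This is the upper bound in part 1.

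For $c=\lceil4K/5\rceil$ we have $K/5-1<e\le K/5$. We claim that

$$\ell(x)\ge Kx-(K+e)^2/4\qquad(0\le x\le K).$$

For $x\le c$, use $\ell(x)\ge x(x-e)$ and complete the square. For $x\ge c$,

$$\ell(x)-Kx\ge-e(x+c)\ge-e(2K-e),$$

and $(K+e)^2-4e(2K-e)=(K-e)(K-5e)\ge0$. This proves the claim.

Substituting in the average of (6) gives $c^2\ge K(K+\bar d)-(K+e)^2/2$. Thus

$$\bar d\le\frac K2-e+\frac{3e^2}{2K}\le\frac{9K}{25}+1.$$

**Step 3: Lower bounds for one user.** The formulas for $L$ and $M$ are nondecreasing on the real interval $[0,K]$. If real $h,h'$ satisfy $L(h')\le M(h)$, then so do $\lceil h\rceil$ and $\lfloor h'\rfloor$. Theorem 1 then gives $\Delta>h'-h-2$. The same rounding applies user by user to $\bar\Delta$.

We may therefore work with real hit counts and, by homogeneity, scale $K$ to 1. Exchanging the two labels turns $H$ into $K-H$ and $U_{a,b}$ into $ab-U_{b,a}$, so we may also assume $b\le a$.

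For $a=b=1$, take $h'=1/\sqrt2$ and $h=1-h'$. Then $L(h')=M(h)=1/2$, which completes part 1. For part 2 there are three cases.

- If $b\le1/2$, then $L(1/2)=0\le M(0)$. The difference $h'-h$ is $1/2$.
- If $1/2<b\le\theta$, take $h'=1/2$ and $h=(b-1/2)/(2b)<a$. Then $M(h)\ge hb=L(h')$, and $h'-h=1/(4b)\ge\rho$.
- If $b>\theta$, take $h'=(1+\rho)/2<\theta$ and $h=1-h'$, so that $h'-h=\rho$. Then
$$M(h)-L(h')=(a-h')(b-h')-h'^2+2hh'.$$
This is at least its value at $a=b=\theta$, which is $\theta^2-2h'(h'-1+\theta)$. That value is zero by the opening identity.

**Step 4: Lower bound for the mean gap.** If $b<3/5$, then $L(2/5)=0\le M(0)$, giving a difference of $2/5>9/25$.

Otherwise take five users, all with $h'=3/5$. Give three of them $h=2/5$ and two of them $h=0$. The mean difference is $9/25$. We have

$$L(\tfrac35)=\tfrac35(b-\tfrac25),\qquad M(\tfrac25)=a(b-\tfrac35)+\tfrac6{25},\qquad M(0)\ge0.$$

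Since $a\ge b\ge3/5$,

$$3M(\tfrac25)+2M(0)-5L(\tfrac35)\ge3\big(b-\tfrac45\big)^2\ge0.$$

This completes part 3. ∎

## Appendix C. Proof of Theorem 3

**Step 1: The barrier.** Choose $h,h'$ attaining $q$. In (4), we have $|Q|=q^2\le h(K-h')=|A|$. Every cell of $A$ has both coordinates smaller than those of every cell of $Q$. So $w(A)\ge w(Q)$ for every top-weighted metric, and $L_w(h')\le M_w(h)$. The extreme rankings do not depend on $w$, which proves part 1.

**Step 2: Attainment.** Let $w$ be the weight of $C$. It is nonnegative and nonincreasing, so $\Delta(C)\ge q$.

Suppose $H(f')-H(f)\ge q+1$, and put $h=H(f)$ and $h'=h+q+1\le h_1$. In (4), $w=1$ on $Q$ and $w=0$ on $B$. By the maximality of $q$,

$$L_w(h')-M_w(h)\ge(q+1)^2-h(K-h')>0.$$

Hence $C(f')\ge L_w(h')>M_w(h)\ge C(f)$. This proves part 2.

**Step 3: The case $n^\pm\ge K$.** If $d^2\le h(K-h-d)$, then $d^2\le(K-d)^2/4$, so $d\le K/3$. The choice $h=d=\lfloor K/3\rfloor$ is feasible. Hence $q=\lfloor K/3\rfloor$.

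Counting cells gives $L_w(h)=\lambda(h)$ and $M_w(h)=\lambda(K)-\lambda(K-h)$, where

$$\lambda(x)=x^2-\binom{(x-q)_+}{2}.$$

The increments $\lambda(x+1)-\lambda(x)=2x+1-(x-q)_+$ are positive and increasing. So the piecewise linear extension of $\lambda$ to $[0,K]$ is convex and strictly increasing.

Suppose the mean of $C(f')$ is at most that of $C(f)$, and let $\bar d$ be the mean of $H(f')-H(f)$. Jensen's inequality gives

$$2\lambda\big((K+\bar d)/2\big)\le\lambda(K).$$

On $[q,K]$, $\lambda$ interpolates the convex quadratic $\phi(x)=x^2-(x-q)(x-q-1)/2$ at the integers, so $\lambda\ge\phi$ there. Therefore

$$2\lambda(2K/3)-\lambda(K)\ge2\phi(2K/3)-\phi(K)=\frac18-\frac12\Big(q+\frac12-\frac K3\Big)^2\ge0.$$

Strict monotonicity now gives $\bar d\le K/3$. ∎

## Appendix D. Proof of Theorem 4

**Step 1: Upper bound.** Consecutive expressions (3) share a window, so at most $3r+1$ windows occur.

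Let $H=h$. If $t_s\le h$, then $Q_s\subseteq P_h$ and $V_s/\delta_s=\delta_s$. If $t_{s-1}\ge h$, then $Q_s\subseteq N_h$ and $V_s=0$. Thus $T_r=h$ whenever $h$ is one of the $t_s$. In particular, $T_R=H$.

Otherwise exactly one $s$ has $t_{s-1}<h<t_s$. Put $x=h-t_{s-1}$ and $\delta=\delta_s$. The square $Q_s$ contains $x^2$ cells of $P_h$ and $(\delta-x)^2$ cells of $N_h$. So $x^2\le V_s\le2\delta x-x^2$, and

$$|T_r-h|=|V_s/\delta-x|\le x(\delta-x)/\delta\le\delta/4.$$

The bounds for Precision@K and Recall@K follow from $\lceil R/r\rceil\le2R/r$ and $R\le\min(K,n^+)$.

**Step 2: Lower bound.** For each of the $m$ windows $(a,b)$, mark the integers $a$ and $K-b$. The marks cut $[h_0,h_1]$ into at most $2m+1$ intervals. So some interval $[t,t+\delta]\subseteq[h_0,h_1]$, with $t$ an integer and $\delta=\lceil R/(2m+1)\rceil$, has no mark in its interior. Each window then either contains or is disjoint from the square

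$$Q=(t,t+\delta]\times(K-t-\delta,K-t].$$

Consider the rankings

$$+^{t}\ -^{K-t-\delta}\ \sigma\ +^{n^+-t-\delta}\ -^{n^--K+t},$$

where the word $\sigma$ has $\delta$ letters of each sign. Changing $\sigma$ changes $X$ only on $Q$. Thus the $m$ window values depend on $\sigma$ only through $U_{\delta,\delta}(\sigma)$, while $H=t+H_\delta(\sigma)$.

Let $x=\lfloor\delta/\sqrt2\rfloor$, so that $2x-\delta>(\sqrt2-1)\delta-2$. If $2x<\delta$, the claimed bound is negative and there is nothing to prove. Otherwise $x^2$ lies in both of the intervals

$$[x^2,\ \delta^2-(\delta-x)^2]\qquad\text{and}\qquad[(\delta-x)^2,\ \delta^2-x^2].$$

By Theorem 1 with cutoff $\delta$, there are two words with $U_{\delta,\delta}=x^2$, one with $H_\delta=x$ and one with $H_\delta=\delta-x$. The resulting rankings agree on all $m$ windows and differ by $2x-\delta$ hits. ∎

## Appendix E. Proof of Theorem 5

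For $K=1$, NDCG@K equals $U_{1,1}$. Assume $K\ge2$.

**Step 1: Decomposition.** Put $\nu_k=D_k-D_{k+1}$ for $k<K$, and $\nu_k=0$ for $k\ge K$. The discount is convex and decreasing, so $\nu$ is nonnegative and nonincreasing. Lemma 1 at cutoff $k\le K$ gives $H_k=\sum_{i=1}^kX_{i,k+1-i}$. Summation by parts yields

$$Z\cdot\text{NDCG@K}=D_KH+S_w,\qquad w_{ij}=\nu_{i+j-1}. \tag{8}$$

For $k\le K$ we have $1+K\le(K/k)(1+k)$, and hence

$$D_k/D_K\le1+\log_2(K/k)\le2\sqrt{K/k}. \tag{9}$$

It follows that $KD_K\le Z\le4KD_K$. Differentiating the discount gives $\nu_k\le D_k/((k+1)\ln(k+1))\le D_k/k$. Combining these,

$$k^2\nu_k\le2\sqrt{k/K}\;Z. \tag{10}$$

**Step 2: Averaging on one square.** Consider a square of cells whose side $k$ is a power of two and on which $i+j-1\ge k$. Let $g=2^u$ for an integer $u$, possibly negative. We claim that on this square $w$ can be replaced by a combination of at most $g^2$ rectangle indicators, changing $S_w$ by at most $2k^2\nu_k/g^2$ for every ranking.

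If $g<1$, replace $w$ by zero. If $g>k$, keep $w$ and use single cells. Both choices satisfy the claim.

Otherwise cut the square into $g^2$ subsquares of side $\eta=k/g$, indexed by $0\le x,y<g$. Intersect each with $[1,K]^2$, outside which $w$ vanishes, and replace $w$ by its mean on each resulting rectangle. A rectangle on which $X$ is constant contributes no error.

If $X_{ij}=1$, then $X_{i'j'}=1$ for all $i'\le i$ and $j'\ge j$. So for each $z$, at most one rectangle with $x+y=z$ has nonconstant $X$. On that rectangle, $i+j-1$ lies in $[k'+z\eta,\ k'+(z+2)\eta]$, where $k'\ge k$ is the least value of $i+j-1$ on the whole square. The total error is therefore at most

$$\eta^2\sum_{z\ge0}\big(\nu_{k'+z\eta}-\nu_{k'+(z+2)\eta}\big)\le2\eta^2\nu_k,$$

which proves the claim.

**Step 3: Allocating the windows.** Let $k_0$ be the power of two with $k_0<K\le2k_0$, and put $k_s=k_0/2^s$ for $0\le s\le\log_2k_0$. The square $[1,2k_0]^2$ consists of the cell $(1,1)$ and the shells $[1,2k_s]^2\setminus[1,k_s]^2$. Each shell is a union of three squares of side $k_s$ to which Step 2 applies.

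Fix an integer $p\ge0$. Keep the cell $(1,1)$ exactly, and use $g_s=2^{p-\lfloor s/8\rfloor}$ on shell $s$. The shells require at most $3\sum_sg_s^2\le32\cdot4^p$ rectangles. Each rectangle is a signed combination of at most four windows. By (10), the error in $S_w$ is at most

$$\sum_s\frac{6k_s^2\nu_{k_s}}{g_s^2}\le12Z\,4^{-p}\sum_{s\ge0}2^{-s/4}<75.5\,Z\,4^{-p}.$$

In (8), also replace $H$ by $T_r$ with $r=\min(K,4^p)$. This is linear in the windows because $h_0=0$. By Theorem 4, it adds an error of at most $D_KK\,4^{-p}/2\le Z\,4^{-p}/2$.

Altogether, at most $133\cdot4^p$ windows approximate NDCG@K to within $76\cdot4^{-p}$. For $m\ge133$, take the largest $p$ with $133\cdot4^p\le m$. For smaller $m$, use the zero combination. This proves part 1 with $c_0=76\cdot532$.

**Step 4: Lower bound.** Take the two rankings from Step 2 of Appendix D. Here $R=K$, so $\delta\ge K/(3m)\ge50$ and $K-\delta+1>2K/3$.

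The rankings agree in their first $K-\delta$ positions. In the next $\delta$ positions they have $x=\lfloor\delta/\sqrt2\rfloor$ and $\delta-x$ positives respectively. By (9), the discounts at these positions lie between $D_K$ and $2D_K$. The two NDCG@K values therefore differ by at least

$$\frac{(3x-2\delta)D_K}{Z}\ge\frac{0.12\,\delta-3}{4K}\ge\frac{0.06\,\delta}{4K}\ge\frac1{200m}.\qquad∎$$
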